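# Learning with Hidden Continuous Exogenous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exo-MDP, transitions and rewards are known deterministic functions of an exogenous input whose law is unknown. For finitely many input values, Wan, Sinclair, Shah and Wainwright showed that hiding the input makes learning as hard as in a general linear mixture MDP. They left continuous inputs open. We study inputs in $[0,1]^m$ with a square-integrable density and Lipschitz dynamics. For a hidden scalar input, we prove that the minimax regret over $K$ episodes is $K^{2/3+o(1)}$, with no dependence on the sizes of the endogenous state and action spaces. This lies strictly between the rate $K^{1/2}$ for an observed input and a $K^{3/4}$ lower bound for the corresponding linear mixture models. In dimension $m$, the regret lies between $K^{1-1/(2m)}$ and $\tilde O(K^{1-1/(2m+1)})$, so both separations hold in every dimension. The upper bound learns from level sets of value functions. The scalar lower bound uses Behrend's lattice spheres.

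## 1. Introduction

Many control problems in operations have known mechanics and one unknown ingredient, the law of an outside input such as demand, inflow or workload. Exo-MDPs model this situation. Wan et al. (2024) determined the cost of learning when the input takes finitely many values. Over $K$ episodes of length $H$, the minimax regret is $\tilde\Theta(H\sqrt{rK})$ if the input is observed and $\tilde\Theta(Hr\sqrt K)$ if it is hidden. Here $r$ is a rank bounded by the number of input values. The second rate is also that of a general linear mixture MDP.

For a continuous input, $r$ is typically infinite. Wan et al. pose this case as an open direction and suggest discretizing under a Lipschitz condition. With $d$ cells, on each of which rewards vary by $\epsilon$, the most one could hope for from their bound is $d\sqrt K+\epsilon K$. For a scalar input this is $K^{3/4}$, whereas a Lipschitz version of their hard instance forces only $\sqrt K$.

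**An example.** A distributor stocks a bulk good, and orders arrive after a lead time. The state lists the stock and the outstanding orders. Demand is a real number, and unmet demand is lost without being recorded. The next state and the profit are Lipschitz functions of the demand. The same description fits a reservoir with unmeasured overflow, or a buffer that silently drops excess work.

We ask three questions:

1. *At what rate can such systems be learned when the input is continuous and hidden?*
2. *Does hiding the input change the rate itself?*
3. *Is the linear mixture reduction still optimal?*

### 1.1. Contributions

| Setting | Result | $m=1$ | $m\ge2$ |
|---|---|---|---|
| Observed input | Upper and lower bounds (Proposition 1) | $K^{1/2}$ | $K^{1-1/m}$ |
| Hidden input | Lower bound (Theorems 1, 2a) | $K^{2/3-o(1)}$ | $K^{1-1/(2m)}$ |
| Hidden input | Upper bound (Theorem 3) | $K^{2/3}$ | $K^{1-1/(2m+1)}$ |
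| Linear mixture model, same features | Lower bound (Theorem 2b) | $K^{3/4}$ | $K^{1-1/(2m+2)}$ |
| Hidden input, no density assumption | Lower bound (Theorem 2c) | | $K^{1-2/(m^2+3)}$ |

*Table 1. Dependence of the regret on $K$, omitting logarithms.*

**The minimax rate for a scalar input.** With Lipschitz constant $L$ and fixed $H$, the minimax regret is $(LK)^{2/3}$ up to subpolynomial factors. The lower bound is the less expected half. A continuous reward that is observed exactly can reveal a great deal about the input. We nevertheless construct nearly $1/\epsilon$ Lipschitz rewards that behave like independent noisy arms with gap nearly $\epsilon$.

**Exo-MDPs are easier than linear mixture MDPs.** In every dimension we obtain regret $\tilde O(d^2+\epsilon K)$, with no term $d\sqrt K$. Theorem 2(b) shows that no analysis using only the linear mixture representation can match this. The gain comes from determinism: a transition reveals which level sets of the value function contain the input.

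**The price of a hidden input.** Hiding the input costs a power of $K$ in every dimension. Without a density assumption the cost can be much larger, and for $m\ge5$ even the rate suggested by discretization is unattainable.

For $m\ge2$ we do not determine the exact exponent. We also do not optimize the power of $H$, and we make no claim of computational efficiency.

**Paper organization.** Sections 2 and 3 cover related work and the model. Section 4 presents the level-set inequality. Sections 5 and 6 treat hidden and observed inputs. Longer proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $p(u)=\int u\,dp$. The symbol $C$ denotes an absolute constant unless stated otherwise, and $C_m,c_m$ are positive constants depending only on $m$. For a positive operator $\Sigma$, let $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$.

## 2. Related work

**MDPs with exogenous states.** The closest work is Wan et al. (2024). Sinclair et al. (2023), Liang et al. (2026), Maran et al. (2026) and Pla et al. (2026) study observed inputs. Agrawal and Jia (2022) and Zhang et al. (2025) handle censored continuous demand. They exploit special structure and compete with parametric policy classes. We compete with the optimal policy of an arbitrary Lipschitz system.

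**Linear mixture MDPs and posterior sampling.** Value-targeted regression is due to Ayoub et al. (2020). Our Lemma 3 adapts the weighted regression of Zhou and Gu (2022), combined with a symmetry argument of Russo and Van Roy (2014). Keeping a design independent of its responses goes back to Auer (2002). Compressed learning targets appear in Dong and Van Roy (2018) and Bubeck and Sellke (2020), and entropy bounds on selection bias in Russo and Zou (2016). We pass from Bayesian to worst-case regret as Bubeck et al. (2015) do. The new ingredients are Lemma 2 and the exploration scheme built on it.

**Lower bounds.** The rate $K^{2/3}$ is familiar from posted pricing (Kleinberg and Leighton 2003). There the reward jumps as a function of the hidden valuation, so that bound does not apply here. Our construction uses the spheres of Behrend (1946) in the manner of matching vector codes (Dvir et al. 2011). It adds an interpolation step like that of nonuniform Fourier transforms (Dutt and Rokhlin 1993). Theorem 2(a) rescales the hypercube instance of Wan et al., and Theorem 2(c) borrows nearly orthogonal vectors from Du et al. (2020).

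## 3. Formal Setup

### 3.1. Exo-MDPs with Continuous Exogenous States

A *system* consists of a Polish state space $(\mathcal S,\rho)$, a finite action set $\mathcal A$, a horizon $H$, an initial state $s_1$, and known maps $f$ and $g$. Writing $Z_h=(S_h,A_h)$, an episode evolves by
$$S_{h+1}=f(Z_h,X_h),\qquad R_h=g(Z_h,X_h)\in[0,1].$$
The inputs $X_h\in\mathcal X=[0,1]^m$ are i.i.d. with unknown law $p$.

### 3.2. Observations and Performance Objective

After each action the learner sees $(R_h,S_{h+1})$. Only in Section 6 does it also see $X_h$. An algorithm is any randomized rule that chooses actions from past observations.

Let $V_h^p$ be the optimal value function under $p$, and let
$$\Delta(\pi)=V_1^p(s_1)-\mathbb E_p^\pi\sum_hR_h.$$
The regret $\mathrm{Reg}(K)$ is $KV_1^p(s_1)$ minus the expected total reward over $K$ episodes.

### 3.3. Modeling Assumptions

**Assumption 1.** For some $L\ge1$ and all $s,s',a,x,x'$,
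$$\max\big\{\rho(f(s,a,x),f(s',a,x')),\ |g(s,a,x)-g(s',a,x')|\big\}\le\rho(s,s')+L\|x-x'\|_\infty .$$

**Assumption 2.** For a known probability measure $\mu$ on $\mathcal X$, the law $p$ belongs to the class $\mathcal P$ of laws whose density has $L^2(\mu)$-norm at most $B$.

We identify laws with their densities, so $p(u)=\langle p,u\rangle$ in $L^2(\mu)$. The inventory example satisfies Assumption 1 with the $\ell_1$ metric and normalized profits. No regularity in the action is assumed, and the density need not be smooth. The measure $\mu$ may also be discrete.

## 4. Level Sets and the Effective Dimension

### 4.1. The Entropy of a Level Set

Throughout this section, $K\ge L^{2m}$. Partition $\mathcal X$ into a grid of side $1/N_0$, and set
$$N_0=\lceil (LK)^{1/(2m+1)}\rceil,\qquad d=N_0^m,\qquad \epsilon=L/N_0,\qquad \ell=\log(3dK).$$
The number of cells $d$ plays the role of the effective dimension. These choices give
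$$\epsilon d\ge1,\qquad \epsilon K\le d^2. \tag{1}$$

Call $u:\mathcal X\to[0,1]$ *regular* if it is $L$-Lipschitz. Given a level $t$, label a closed cell *high* if $u>t$ throughout it, *low* if $u\le t$ throughout it, and *cut* otherwise. Let $\chi(u,t)$ be this labeling. Describing $u$ to accuracy $\epsilon$ takes about $d$ bits. Describing a random level set takes only about $\epsilon d$ bits.

**Lemma 1.** *Let $u$ be a random regular function, and let $t$ be independent of $u$ and uniform on $[0,1]$. The entropy of $\chi(u,t)$ is at most $E:=C_m\epsilon d\ell$, where $C_m\ge1$.*

*Proof.* Each cell is cut with probability at most $\epsilon$. A high cell cannot be adjacent to a low cell. If $k$ cells are cut, the others form at most $1+2mk$ connected components, each with a single label. So there are at most $d^k2^{1+2mk}$ labelings with $k$ cut cells. The entropy is therefore at most $\log(d+1)+\log2+\epsilon d(\log d+2m\log2)$. Now use (1). ∎

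### 4.2. Two Sequential Inequalities

The first inequality concerns errors that look like noise on past level sets. It says that such errors cannot keep aligning with regular functions.

**Lemma 2 (level-set inequality).** *Let $(\delta_k,u_k,t_k)_{k\le n}$, with $n\le K$, be adapted to a filtration $(\mathcal F_k)$. Suppose that $\delta_k$ is a difference of two members of $\mathcal P$, that $u_k$ is regular, and that $t_k$ is uniform on $[0,1]$ and independent of $(\mathcal F_{k-1},\delta_k,u_k)$. Put $T_k=\{x:u_k(x)>t_k\}$. If for every $k$,*
$$\mathbb E\Big[\exp\Big(\sum_{j<k}v_j\delta_k(T_j)\Big)\,\Big|\,\mathcal F_{k-1}\Big]\le e^{\|v\|^2/2}\quad\text{for all }v\in\mathbb R^{k-1}, \tag{2}$$
*then $\sum_{k\le n}\mathbb E\,\delta_k(u_k)\le C_mBd^2\ell^{3/2}$.*

The difficulty is that the two useful properties belong to different objects. Level sets have small entropy, but their indicators are poorly approximated on the grid. Regular functions are well approximated, but have large entropy. The proof combines the two properties through the singular values of a conditional expectation operator.

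The second inequality estimates nonnegative functions up to a multiplicative error. It keeps errors from compounding across stages.

**Lemma 3.** *Let $p$ be a random member of $\mathcal P$, and let $n\le K$. Suppose that $p'_k$ and $p$ have the same conditional law given $\mathcal F_{k-1}$. Let $v_k$ be regular, and let $X_k$ have law $p$ given $(p,\mathcal F_{k-1},v_k)$. If $v_k$ and $v_k(X_k)$ are $\mathcal F_k$-measurable, then*
$$\sum_{k\le n}\mathbb E\big(p'_k(v_k)-(1+1/H)\,p(v_k)\big)^+\le CHB^2d^2\ell^3.$$

Both lemmas are proved in Appendix A.

## 5. Learning with Unobserved Exogenous States

### 5.1. Lower Bound on Regret

**Theorem 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $m=1$, $H\ge1$, $L\ge1$ and $K\ge L^2$. There is a system satisfying Assumption 1 on which every algorithm has*
$$\mathrm{Reg}(K)\ge c_\varepsilon H(LK)^{2/3}(K/L^2)^{-\varepsilon}$$
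*for some law with Lebesgue density at most $2$.*

We describe the instance here and analyze it in Appendix B.

As in Wan et al., only the first action of an episode matters. Given regular functions $(u_z)_{z\in\mathcal A}$, take $\mathcal S=\{s_1\}\cup[0,1]$, with $s_1$ at distance one from every other state. Set
$$f(s_1,z,x)=g(s_1,z,x)=u_z(x),\qquad f(s,z,x)=g(s,z,x)=s\quad(s\in[0,1]). \tag{3}$$
Assumption 1 holds. An episode pays $Hu_z(X_1)$ and reveals only $u_z(X_1)$.

Fix an integer $c\ge4$ and a large even integer $b$. Put $Q=b^c$, $N=Q^c$ and $\mathrm e(t)=e^{2\pi\mathrm it}$. In this construction and its analysis, $C$ and $O(\cdot)$ may depend on $c$. We need nearly $N$ frequencies, each of which can be isolated by averaging over very few shifts.

**Lemma 4.** *There are a set $\Lambda\subset\mathbb Z^c$ with $N/(cQ^3)\le|\Lambda|\le N$, an integer $n\le CQ^2$, and a constant $\eta_0=\eta_0(c)\in(0,1]$ such that the following holds. For each $\lambda\in\Lambda$ there are shifts $w_{\lambda,\tau}\in\mathbb Z^c$ and complex coefficients $|\gamma_{\lambda,\tau}|\le1$, indexed by $\tau\in[n]$, with*
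$$\frac1n\sum_{\tau}\gamma_{\lambda,\tau}\,\mathrm e\big(\langle\lambda'-\lambda,w_{\lambda,\tau}\rangle/Q\big)=\eta_0\mathbf 1\{\lambda'=\lambda\}+O(N^{-2})\quad\text{for all }\lambda'\in\Lambda.$$

**Exogenous states.** Let $J=\lfloor L\rfloor$ and $F=\lceil2\log_2N\rceil$. The input is supported on short intervals with labels $(j,\tau,y,\xi)$, where
$$j\in[J],\qquad\tau\in[n],\qquad y\in\mathbb Z_Q^c,\qquad\xi=(k,\omega,\sigma)\in[F]\times\{1,\mathrm i\}\times\{\pm1\}.$$
To place them, subdivide $[0,1]$ successively according to $j,\tau,y_1,\dots,y_c,\xi$. At each of these $c+3$ levels, split every interval into equal parts and discard the rightmost fraction $\nu=1/(4(c+3))$ of each part. The final intervals have total length at least $3/4$.

**Laws.** For $\theta\in(\Lambda\cup\{*\})^J$, the density $p_\theta$ is constant on each final interval and proportional there to
$$1+\sigma2^{-k}\operatorname{Re}\big(\omega\,\mathrm e(\langle\theta_j,y\rangle/Q)\big).$$
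The second term is omitted if $\theta_j=*$. The density is at most $\frac32\cdot\frac43=2$.

**Actions.** An action is a vector $z\in\Lambda^J$. On the interval $(j,\tau,y,\xi)$, put $\lambda=z_j$ and define two quantities.

- The *index* $I\in\{0,\dots,N-1\}$ has base-$Q$ digits $y-w_{\lambda,\tau}\bmod Q$, most significant first.
- The *bit* is $\beta=(1+\sigma\sigma^*_{k,\omega})/2$. The signs $\sigma^*_{k,\omega}\in\{\pm1\}$ depend only on $(\lambda,\tau,y)$. They are chosen by signed binary expansion so that
$$\Big|\sum_{k,\omega}\sigma^*_{k,\omega}2^{-k}\omega-\gamma_{\lambda,\tau}\,\mathrm e(-\langle\lambda,y\rangle/Q)\Big|\le2^{1-F}. \tag{4}$$

Finally, let
$$W_z=\min\{\max\{I+\beta,\,N/4\},\,3N/4\},\qquad u_z=\frac{\nu}{2nNQ}\,W_z .$$
Extend $u_z$ linearly across the gaps, and as a constant after the last interval.

The bit is biased to the extent that $z$ guesses $\theta$. The uniform index masks this bias, so the input supplies its own observation noise.

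The next theorem gives the remaining lower bounds for hidden inputs. Its proof is also in Appendix B.

**Theorem 2.** *Let $L=1$. In each case below, and for all large $K$, there is a system satisfying Assumption 1 on which every algorithm suffers the stated regret for some law.*

*(a) For every $m$ and $H$, over Lebesgue densities at most $2$: $\mathrm{Reg}(K)\ge c_mHK^{1-1/(2m)}$.*

*(b) For every $m$, with $H=1$ and the same densities, if the reward is replaced by a Bernoulli variable with mean $g(Z_1,X_1)$: $\mathrm{Reg}(K)\ge c_mK^{1-1/(2m+2)}$.*

*(c) For $m\ge2$ and $H=1$, over all Borel laws: $\mathrm{Reg}(K)\ge c_mK^{1-2/(m^2+3)}/\log K$.*

The modification in (b) leaves the linear mixture features and the range of the rewards unchanged. It therefore limits every guarantee that relies only on those.

### 5.2. Sample Efficient Algorithm

**Theorem 3.** *Under Assumptions 1 and 2, for every $K$ there is an algorithm that never observes the input and satisfies*
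$$\sup_{p\in\mathcal P}\mathrm{Reg}(K)\le C_mB^2H^4\,(LK)^{2m/(2m+1)}\log^4(3K).$$

For $m=1$, this matches Theorem 1 in both $L$ and $K$, up to subpolynomial factors.

We give an algorithm for each finitely supported prior on $\mathcal P$ and then apply a minimax theorem. For laws $p,q$ and a pair $z=(s,a)$, define
$$u^q_{h,z}=g(z,\cdot)+V^q_{h+1}(f(z,\cdot)),$$
$$\mathrm{gap}^q_h(z)=V^q_h(s)-q(u^q_{h,z}),\qquad\mathrm{err}^{p,q}_h(z)=|(q-p)(u^q_{h,z})|.$$
Backward induction shows that $V_h^q$ is $(H-h+1)$-Lipschitz. Hence $u^q_{h,z}/H$ is regular. Both $\mathrm{gap}$ and $\mathrm{err}$ take values in $[0,H]$ and are $2H$-Lipschitz in $s$.

**Details of the algorithm.** The algorithm sets some feedback aside in a *sealed sample*. It explores where a simulated estimate from that sample would be wrong.

Phase $i=0,1,\dots$ has $n=2^i$ rounds and a reference law $\hat q=\hat q_i$. The law $\hat q_0\in\mathcal P$ is arbitrary. Let $\mathcal F_{k-1}$ be the *record* before round $k$, which includes $\hat q$ and the data kept from earlier phases. Round $k$ proceeds as follows.

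1. Draw $p'_k$ from the posterior given $\mathcal F_{k-1}$.
2. At each previously sealed pair $\bar Z_j$, $j<k$, simulate feedback $O'_j$ using a fresh input from $p'_k$.
3. Draw $q'_k$ from the posterior that would result if the sealed feedback $O_{<k}$ were opened and equaled $O'_{<k}$.
4. Compute a policy $\pi_k$ that is optimal under $p'_k$ for the stage rewards $8\,\mathrm{err}_h^{p'_k,q'_k}-\mathrm{gap}_h^{\hat q}$.
5. Draw $h_k\in[H]$ and $t_k\in[0,1]$ uniformly, and play $\pi_k$ for two episodes. Record all internal randomness and the whole first episode. From the second episode, record only the pair $\bar Z_k$ at stage $h_k$, and seal the feedback $O_k$ of that stage.

At the end of the phase, pick $k\in[n]$ uniformly and draw $\hat q_{i+1}$ from the posterior given $(\mathcal F_{k-1},O_{<k})$.

*Proof of Theorem 3.* If $K<L^{2m}$, the claimed bound exceeds $HK$. So assume $K\ge L^{2m}$. Every phase that starts has $n\le K$, and completing the last phase can only increase the regret.

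*Step 1: simulated errors.* Within a phase, the sealed inputs never influence the record. Given $(p,\mathcal F_{k-1})$, they are therefore i.i.d. with law $p$. It follows that $(p,O_{<k})$, $(p'_k,O'_{<k})$ and $(q'_k,O'_{<k})$ all have the same law given $\mathcal F_{k-1}$.

Let $\delta_k=q'_k-p'_k$. Let $u_k$ be whichever of $u^{q'_k}_{h_k,\bar Z_k}/H$ and $1-u^{q'_k}_{h_k,\bar Z_k}/H$ makes $\delta_k(u_k)$ nonnegative, and let $T_k=\{u_k>t_k\}$.

Feedback at $\bar Z_j$ determines the value of $u_j$ at the input. So $O'_j$ determines the indicator $y_j$ that the simulated input lies in $T_j$. We can write
$$\delta_k(T_j)=\big(y_j-p'_k(T_j)\big)-\big(y_j-q'_k(T_j)\big).$$
Given $\mathcal F_{k-1}$, the two vectors on the right have the same law. By Hoeffding's lemma, each has moment generating function at most $e^{\|v\|^2/8}$. Cauchy–Schwarz gives (2). Since $h_k$ is uniform, Lemma 2 yields
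$$\sum_k\mathbb E\,\mathbb E_p^{\pi_k}\sum_h\mathrm{err}_h^{p'_k,q'_k}(Z_h)\le C_mH^2Bd^2\ell^{3/2}. \tag{5}$$

*Step 2: from the simulated system to the real one.* Define
$$G(\pi)=\mathbb E^\pi_p\sum_h\mathrm{gap}^{\hat q}_h(Z_h),\qquad U(p,q)=\max_\pi\mathbb E^\pi_p\sum_h\big(8\,\mathrm{err}^{p,q}_h-\mathrm{gap}^{\hat q}_h\big)(Z_h).$$
Let $U_{k,h}$ be the value functions of the planning problem in round $k$. They are nonnegative, because the greedy policy of $\hat q$ incurs no gap. They are also at most $8H^2$ and $18H^2$-Lipschitz. Thus
$$v_{k,h}=U_{k,h+1}(f(Z_h,\cdot))/(18H^2)$$
is regular. Put $\zeta_{k,h}=(p'_k(v_{k,h})-(1+1/H)p(v_{k,h}))^+$. Along a real trajectory of $\pi_k$, the Bellman equation gives
$$U_{k,h}(S_h)\le\big(8\,\mathrm{err}_h^{p'_k,q'_k}-\mathrm{gap}_h^{\hat q}\big)(Z_h)+18H^2\zeta_{k,h}+(1+1/H)\,\mathbb E_p[U_{k,h+1}(S_{h+1})\mid Z_h].$$
Unroll this inequality, using $1\le(1+1/H)^{h-1}\le e$, to get
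$$U(p'_k,q'_k)+G(\pi_k)\le e\,\mathbb E_p^{\pi_k}\sum_h\big(8\,\mathrm{err}_h^{p'_k,q'_k}(Z_h)+18H^2\zeta_{k,h}\big).$$
Apply Lemma 3 to $v_{k,h_k}$ in the first episode of each round. Together with (5), this gives
$$\sum_{k\le n}\mathbb E\big[U(p'_k,q'_k)+G(\pi_k)\big]\le\Phi:=C_mB^2H^4d^2\ell^3. \tag{6}$$

*Step 3: induction over phases.* Define
$$\mathcal E(q)=\sup_\pi\Big\{4\,\mathbb E_p^\pi\sum_h\mathrm{err}^{p,q}_h(Z_h)-\Delta(\pi)\Big\}\in[0,4H^2].$$
With $D=V_1^{\hat q}(s_1)-V_1^p(s_1)$, telescoping gives
$$G(\pi)-\Delta(\pi)-D=\mathbb E^\pi_p\sum_h(p-\hat q)(u^{\hat q}_{h,Z_h}). \tag{7}$$
The right side has absolute value at most $(\mathcal E(\hat q)+\Delta(\pi))/4$. Taking $\pi$ optimal for $p$ shows that $D\ge-\mathcal E(\hat q)/4$. Taking $\pi$ greedy for $\hat q$ shows that $D\le\mathcal E(\hat q)/4$. Hence every policy satisfies
$$|G(\pi)-\Delta(\pi)|\le\tfrac12\mathcal E(\hat q)+\tfrac14\Delta(\pi). \tag{8}$$

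By the definition of $U$, we have $8\,\mathbb E_p^\pi\sum_h\mathrm{err}_h^{p,q}\le U(p,q)+G(\pi)$. Combined with (8), this yields
$$\mathcal E(q)\le\tfrac12U(p,q)+\tfrac14\mathcal E(\hat q).$$
Given the index $k$ picked at the end of the phase and $\mathcal F_{k-1}$, the pair $(p,\hat q_{i+1})$ has the law of $(p'_k,q'_k)$. By (6), the numbers $x_i=2^i\,\mathbb E\,\mathcal E(\hat q_i)$ therefore satisfy $x_{i+1}\le\Phi+x_i/2$. Since $x_0\le4H^2\le2\Phi$, we get $x_i\le2\Phi$ for all $i$.

Inequality (8) also gives $\Delta(\pi_k)\le\frac43G(\pi_k)+\frac23\mathcal E(\hat q)$. So each phase has Bayesian regret at most $6\Phi$. There are at most $1+\log_2K$ phases, which gives the claimed bound for every finitely supported prior.

*Step 4: removing the prior.* For each action sequence $\mathbf a$ of length at most $HK$, let $\omega_{\mathbf a}(x)$ be the probability that an algorithm begins with $\mathbf a$ when the input sequence is $x\in\mathcal X^{HK}$. These functions are nonnegative and satisfy $\omega_\emptyset=1$ and $\sum_a\omega_{\mathbf aa}=\omega_{\mathbf a}$. Each is measurable with respect to the feedback preceding its last action. Conversely, any such family defines an algorithm through the ratios $\omega_{\mathbf aa}/\omega_{\mathbf a}$.

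These families form a closed, bounded, convex subset of a finite product of copies of $L^2(\mu^{\otimes HK})$. This set is weakly compact, and for each $p\in\mathcal P$ the regret is affine and weakly continuous on it. Kneser's (1952) minimax theorem exchanges the minimum and supremum of a bi-affine function that is continuous in a compact convex first argument. Applying it with finitely supported priors as the second argument gives a single algorithm that attains the bound for all $p\in\mathcal P$. ∎

## 6. Learning with Observed Exogenous States

For comparison, we record the rate with observed inputs, which follows from standard facts.

**Proposition 1.** *Under Assumption 1 and for any law, playing the optimal policy of the empirical input distribution gives*
$$\mathrm{Reg}(K)\le C_mH^2L\,K^{1-1/\max\{m,2\}}\log(2HK).$$
*The exponent cannot be improved, even for $H=L=1$ and densities at most $2$.*

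*Proof.* Let $\hat q$ be the empirical distribution of $n$ inputs, and let $W_1$ be the Wasserstein distance. The right side of (7) has absolute value at most $H^2LW_1(\hat q,p)$. So the greedy policy of $\hat q$ has $\Delta\le2H^2LW_1(\hat q,p)$. For every law on $[0,1]^m$,
$$\mathbb EW_1(\hat q,p)\le C_mn^{-1/\max\{m,2\}}\log(2n)$$
(Fournier and Guillin 2015, Theorem 1). Summing over episodes proves the upper bound. The lower bound is in Appendix B.4. ∎

Since $\max\{m,2\}<2m$ for $m\ge2$, Theorems 1 and 2(a) show that hiding the input increases the exponent in every dimension.

## 7. Conclusion and Future Work

With a continuous input, observed Exo-MDPs, hidden Exo-MDPs and their linear mixture relaxations have three different regret exponents. For a hidden scalar input the exponent is exactly $2/3$.

Three questions remain open. The first is the exact exponent for $m\ge2$, where we have confined the regret to $K^{1-1/\gamma}$ with $2m\le\gamma\le2m+1$. The second is whether the density assumption can be dropped for $m=1$; by Theorem 2(c), it cannot be dropped from Theorem 3 for $m\ge4$. The third is to find an efficient algorithm with the optimal power of $H$.

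## References

- Agrawal S, Jia R (2022). Learning in structured MDPs with convex cost functions. *Operations Research*.
- Auer P (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Ayoub A, Jia Z, Szepesvári C, Wang M, Yang L (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Behrend F (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Bubeck S, Dekel O, Koren T, Peres Y (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck S, Sellke M (2020). First-order Bayesian regret analysis of Thompson sampling. *ALT*.
- Dong S, Van Roy B (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Du S, Kakade S, Wang R, Yang L (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
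- Dutt A, Rokhlin V (1993). Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.*
- Dvir Z, Gopalan P, Yekhanin S (2011). Matching vector codes. *SIAM J. Comput.*
- Fournier N, Guillin A (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*.
- Freedman D (1975). On tail probabilities for martingales. *Ann. Probab.*
- Hsu D, Kakade S, Zhang T (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*
- Kleinberg R, Leighton T (2003). The value of knowing a demand curve. *FOCS*.
- Kneser H (1952). Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris*.
- Liang H, Cheng J, Sinclair S, Du Y (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.
- Maran D, Salaorni D, Restelli M (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.
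- Pla C, Richard H, Abeille M, Perchet V (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
- Russo D, Van Roy B (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Russo D, Zou J (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Sinclair S, et al. (2023). Hindsight learning for MDPs with exogenous inputs. *ICML*.
- Tropp J (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wan J, Sinclair S, Shah D, Wainwright M (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
- Zhang Z, Agrawal S, Lobel I, Sinclair S, Yu CL (2025). Reinforcement learning in MDPs with information-ordered policies. arXiv:2508.03904.
- Zhou D, Gu Q (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

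## Appendix A. Proofs of the Sequential Inequalities

Let $\Pi^\perp$ be the projection of $L^2(\mu)$ onto the orthogonal complement of the functions that are constant on each cell. Let $M_k$ be positive semidefinite operators of finite rank, with sum $M$, and let $\Sigma_k=\lambda I+\sum_{j\le k}M_j$. Then
$$\sum_k\operatorname{tr}(\Sigma_k^{-1}M_k)\le\log\det(I+M/\lambda)\le d\log\Big(1+\frac{\operatorname{tr}M}\lambda\Big)+\frac{\operatorname{tr}(\Pi^\perp M)}\lambda. \tag{9}$$
The first inequality follows from concavity of $\log\det$. For the second, Fischer's inequality bounds the determinant by the product of the determinants of the two diagonal blocks, one of which has dimension at most $d$.

### A.1. Proof of Lemma 2

**Step 1: compression.** Condition on $\mathcal F_{k-1}$ and drop the index $k$. Put
$$\chi=\chi(u,t),\qquad\phi=\mathbb E[\mathbf 1_T\mid\chi],\qquad\bar\delta=\mathbb E[\delta\mid\chi],\qquad\tilde u=\mathbb E[\phi\mid\delta,u].$$
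The function $\phi$ equals one on high cells and zero on low cells. On each cell, $\tilde u$ therefore lies between the minimum and the maximum of $u$. Consequently $\|\Pi^\perp\tilde u\|\le\epsilon$, and since $\|\delta\|_{L^1}\le2$,
$$\mathbb E\,\delta(u)\le2\epsilon+\mathbb E\langle\delta,\phi\rangle. \tag{10}$$

For a value $\chi_0$ of $\chi$, apply (2) with $v_j=\mathbb E[\delta(T_j)\mid\chi=\chi_0]$. Jensen's inequality gives $\Pr(\chi=\chi_0)e^{\|v\|^2}\le e^{\|v\|^2/2}$. Taking logarithms, averaging over $\chi_0$ and using Lemma 1, we obtain
$$\mathbb E\sum_{j<k}\bar\delta(T_j)^2\le2E. \tag{11}$$

**Step 2: singular values.** The map $\mathsf R:\psi\mapsto\mathbb E[\psi(\chi)\mid\delta,u]$ is an $L^2$ contraction, defined on the finite-dimensional space of functions of $\chi$. Choose an orthonormal basis $(e_i)$ whose images $\mathsf Re_i$ are orthogonal, with norms $b_i\in[0,1]$. Define the following elements of $L^2(\mu)$:
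$$a_i=\mathbb E[e_i\phi],\qquad c_i=\mathbb E[e_i\delta]=\mathbb E[(\mathsf Re_i)\delta].$$
Then $\phi=\sum_ie_ia_i$, $\bar\delta=\sum_ie_ic_i$ and $\tilde u=\sum_i(\mathsf Re_i)a_i$. Also $c_i=0$ whenever $b_i=0$. Since $\|\delta\|^2\le2B^2$, Parseval's identity and Bessel's inequality give
$$\mathbb E\langle\delta,\phi\rangle=\sum_i\langle c_i,a_i\rangle,\qquad\sum_{b_i>0}\frac{\|c_i\|^2}{b_i^2}\le2B^2,\qquad\sum_ib_i^2\|\Pi^\perp a_i\|^2\le\epsilon^2. \tag{12}$$
Let $Y_k=\mathbf 1_{T_k}\otimes\mathbf 1_{T_k}$ and $\bar Y_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$. Jensen's inequality and (11) give
$$\sum_ia_i\otimes a_i\preceq\bar Y_k,\qquad\sum_i\Big\langle c_i,\sum_{j<k}Y_jc_i\Big\rangle\le2E. \tag{13}$$

**Step 3: realized and expected level sets.** Let $S_k=\sum_{j<k}(\frac12\bar Y_j-Y_j)$, and let $\Theta_k$ be the positive part of the top of its spectrum. We claim that $\mathbb E\Theta_k\le C\ell$. By monotone convergence, it suffices to prove this after compressing to a fixed finite-dimensional subspace.

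Since $0\preceq Y_j\preceq I$, we have $\log\mathbb E[e^{-Y_j}\mid\mathcal F_{j-1}]\preceq-\bar Y_j/2$. For a fixed symmetric matrix $A$ and a random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}e^{A+\log\mathbb Ee^Z}$$
(Tropp 2012, Corollary 3.3). So $\operatorname{tr}e^{S_k}$ is a supermartingale. As in Hsu et al. (2012), it follows that
$$\mathbb E\operatorname{tr}(e^{S_k}-I-S_k)\le-\mathbb E\operatorname{tr}S_k\le n.$$
The function $e^x-1-x$ is nonnegative and convex, so Jensen's inequality proves the claim.

Now $\sum_{j\le k}\bar Y_j\preceq2\sum_{j<k}Y_j+(2\Theta_k+1)I$. By (12) and (13),
$$\sum_i\Big\langle c_i,\sum_{j\le k}\bar Y_jc_i\Big\rangle\le4E+2B^2(2\Theta_k+1). \tag{14}$$

**Step 4: one potential for each scale.** Restore the index $k$, and let $s_0=\lceil\log_2K\rceil$. By (13), $\sum_i\|a_{k,i}\|^2\le1$. By (12), the indices with $b_{k,i}\le2^{-s_0}$ therefore contribute at most $2B$ to $\sum_{k,i}\langle c_{k,i},a_{k,i}\rangle$.

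For $1\le s\le s_0$, define
$$I_{k,s}=\{i:2^{-s}<b_{k,i}\le2^{1-s}\},\qquad\Sigma_{k,s}=4^sE\cdot I+\sum_{j\le k}\sum_{i\in I_{j,s}}a_{j,i}\otimes a_{j,i}.$$
On $I_{k,s}$ we have $4^{-s}\le b_{k,i}^2$. Hence (9) and (12) give, on every sample path,
$$\sum_{k,s}\sum_{i\in I_{k,s}}\|a_{k,i}\|^2_{\Sigma_{k,s}^{-1}}\le s_0d\ell+\frac{n\epsilon^2}E .$$
On $I_{k,s}$ we also have $4^s\le4/b_{k,i}^2$. Hence (12)–(14) and $E\ge\ell$ give
$$\mathbb E\sum_{k,s}\sum_{i\in I_{k,s}}\|c_{k,i}\|^2_{\Sigma_{k,s}}\le CnB^2E.$$
By Cauchy–Schwarz and (10),
$$\sum_k\mathbb E\,\delta_k(u_k)\le2n\epsilon+2B+CB\sqrt{nEd\ell^2+n^2\epsilon^2}.$$
Substituting $E=C_m\epsilon d\ell$ and $n\epsilon\le d^2$ completes the proof. ∎

### A.2. Proof of Lemma 3

Set $\beta=8B\sqrt d\,\ell$, $\Sigma_0=dI$ and $\hat p_0=0$. Define recursively
$$r_k=2\beta\|v_k\|_{\Sigma_{k-1}^{-1}},\qquad\sigma_k^2=\epsilon+|\langle\hat p_{k-1},v_k\rangle|+r_k,$$
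$$\Sigma_k=\Sigma_{k-1}+\frac{v_k\otimes v_k}{\sigma_k^2},\qquad\hat p_k=\Sigma_k^{-1}\sum_{j\le k}\frac{v_j(X_j)\,v_j}{\sigma_j^2}.$$
Let $w_k=\|v_k\|_{\Sigma_{k-1}^{-1}}/\sigma_k$ and $\omega_k=w_k^2/(1+w_k^2)$. Since $\|\Pi^\perp v_k\|\le\epsilon$, inequalities (9) and (1) give
$$\sum_k\omega_k\le d\log(1+K)+n\epsilon/d\le2d\ell. \tag{15}$$

**Confidence sets.** Put
$$\eta_k=\frac{v_k(X_k)-p(v_k)}{\sigma_k},\qquad S_k=\sum_{j\le k}\frac{\eta_jv_j}{\sigma_j},\qquad Q_k=\|S_k\|^2_{\Sigma_k^{-1}}.$$
We have $\hat p_k-p=\Sigma_k^{-1}(S_k-d\,p)$. So $Q_k\le\beta^2$ implies that $p$ lies in $\mathcal C_k=\{q:\|q-\hat p_k\|_{\Sigma_k}\le2\beta\}$. By the Sherman–Morrison formula,
$$Q_k-Q_{k-1}\le D_k:=\frac{2\eta_k\langle v_k/\sigma_k,\Sigma_{k-1}^{-1}S_{k-1}\rangle}{1+w_k^2}+\eta_k^2\omega_k.$$

Suppose that $Q_{k-1}\le\beta^2$, and condition on $(p,\mathcal F_{k-1},v_k)$. Then $\operatorname{Var}_p(v_k)\le p(v_k)\le\sigma_k^2$, so $\eta_k$ is centered with variance at most one. Also $|\eta_k|w_k\le1/(2\beta)$, because $\sigma_k^2\ge r_k$. It follows that
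$$\mathbb ED_k\le\omega_k,\qquad|D_k|\le3\beta|\eta_k|\sqrt{\omega_k}\le\tfrac32,\qquad\mathbb ED_k^2\le9\beta^2\omega_k.$$

Freedman's (1975) inequality concerns a martingale with increments at most $3$ and total conditional variance at most $V$. It says that the martingale ever exceeds $\sqrt{2V\ell}+2\ell$ with probability at most $e^{-\ell}$. Apply it to the centered $D_k$, stopped when $Q_k$ first exceeds $\beta^2$. By (15), with probability at least $1-1/K$, all partial sums of the $D_k$ up to that time are at most
$$2d\ell+6\beta\sqrt d\,\ell+2\ell\le\beta^2.$$
On this event the process never stops, so $p\in\mathcal C_k$ for all $k$. Since $\mathcal C_{k-1}$ is $\mathcal F_{k-1}$-measurable, we also have $\Pr(p'_k\notin\mathcal C_{k-1})\le1/K$.

**Summation.** If $p$ and $p'_k$ lie in $\mathcal C_{k-1}$, then $(p'_k-p)(v_k)\le2r_k$ and $\sigma_k^2\le\epsilon+p(v_k)+2r_k$. Moreover,
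$$r_k=2\beta\sigma_kw_k\le\sigma_k^2/(4H)+4H\beta^2w_k^2.$$
Rearranging gives $2r_k\le(\epsilon+p(v_k))/H+16H\beta^2w_k^2$. The $k$th summand in the lemma is also at most one, so it is at most $\epsilon+32H\beta^2\omega_k$. By (15), the expected sum is at most $n\epsilon+64H\beta^2d\ell+2$, which proves the lemma. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. A Testing Lemma

We use the argument of Auer, Cesa-Bianchi, Freund and Schapire (2002), one coordinate at a time. Actions are vectors $z\in[M]^J$ with $M\ge2$, and laws are indexed by $\theta\in([M]\cup\{*\})^J$. Let $P_{\theta,z}$ be the law of the feedback from one episode. Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ replaced by $*$.

**Lemma 5.** *Suppose that the following hold for all $\theta\in[M]^J$, all $z$ and all $j$.*

1. *The suboptimality of $z$ under $\theta$ is at least $(\Delta_0/J)\,|\{j':z_{j'}\ne\theta_{j'}\}|$.*
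2. $\mathrm{KL}(P_{\theta^{(j)},z}\,\|\,P_{\theta,z})\le\kappa(\mathbf 1\{z_j=\theta_j\}+1/M)$.

*If $16\kappa K\le M$, then every algorithm has regret at least $\Delta_0K/4$ for some $\theta$.*

*Proof.* Let $n_{j,a}$ count the episodes with $z_j=a$. The chain rule and Pinsker's inequality give
$$\mathbb E_\theta n_{j,\theta_j}\le\mathbb E_{\theta^{(j)}}n_{j,\theta_j}+K\sqrt{\tfrac\kappa2\big(\mathbb E_{\theta^{(j)}}n_{j,\theta_j}+K/M\big)}.$$
The average of the right side over $\theta_j$ is at most $K/M+K\sqrt{\kappa K/M}\le3K/4$. Average over the other coordinates and sum over $j$. ∎

### B.2. Proof of Lemma 4

Let $R=b^{c-1}$ and $P=cR^2$. The squared Euclidean norm takes at most $P$ values on $[R]^c$. Let $\Lambda$ be its largest level set, so that $N\ge|\Lambda|\ge R^c/P\ge N/(cQ^3)$.

For distinct $\lambda,\lambda'\in\Lambda$, put $v=\lambda'-\lambda$. The integer $-\langle\lambda,v\rangle=\|v\|^2/2$ lies strictly between $0$ and $P$. Hence, for all $\lambda,\lambda'\in\Lambda$,
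$$\mathbf 1\{\lambda'=\lambda\}=\frac1P\sum_{t=1}^P\prod_{l=1}^c\mathrm e(t\lambda_lv_l/P). \tag{16}$$

Write $tQ\lambda_l/P=s+\alpha$ with $s\in\mathbb Z$ and $\alpha\in[0,1)$. Let $\zeta=\mathrm e(v_l/Q)$, so that $|\zeta-1|\le2\pi/b$. With $D=2c^2$, the binomial series gives
$$\mathrm e(t\lambda_lv_l/P)=\zeta^s\sum_{k<D}\binom\alpha k(\zeta-1)^k+O(b^{-D}),$$
and $b^{-D}=N^{-2}$. The main term is a combination of $D$ integer powers of $\zeta$.Since $|\binom\alpha k|\le1$, its coefficients have modulus at most $2^D$. Neither the powers nor the coefficients depend on $v$. Substituting in (16) and expanding gives $n=PD^c$ terms of the required form, with $\eta_0=(D2^D)^{-c}$. ∎

### B.3. Proof of Theorem 1

Throughout, $b$ exceeds a constant depending on $c$. In particular, $4F\le Q$.

**Regularity.** Consider two final intervals that first separate at a level with $n'$ nodes in total. Their distance is at least $3\nu/(4n')$. There are three cases.

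- At level $j$ or $\tau$, we have $n'\le Jn$, and $W_z$ changes by at most $N$.
- At level $y_l$, we have $n'=JnQ^l$. The two indices share their first $l-1$ digits, so $W_z$ changes by at most $Q^{c-l+1}$.
- At level $\xi$, we have $n'=4FJnN$, and $W_z$ changes by at most one.

In every case the change is at most $JnNQ/n'$. So $u_z$ is $(2J/3)$-Lipschitz. It takes values in $[0,1]$, and is therefore regular.

**The law of the bit.** Under every $p_\theta$, the tuple $(j,\tau,y,k,\omega)$ is uniform. So $I$ is uniform and independent of $(j,\tau)$. If $\theta_j\ne*$, then (4) gives
$$\mathbb E[2\beta-1\mid j,\tau,y]=\frac1{2F}\Big[\operatorname{Re}\big(\gamma_{z_j,\tau}\,\mathrm e(\langle\theta_j-z_j,y\rangle/Q)\big)+O(N^{-2})\Big].$$
Given $I=i$, the vector $y$ is the digit vector of $i$ plus $w_{z_j,\tau}$, modulo $Q$. Average over $\tau$ and apply Lemma 4. With $\eta=\eta_0/(4F)$, we obtain
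$$\varphi_i:=\Pr(\beta=1\mid I=i)=\frac12+\frac\eta J\sum_j\psi_i(z_j,\theta_j), \tag{17}$$
where $\psi_i(\lambda,*)=0$ and $\psi_i(\lambda,\lambda')=\mathbf 1\{\lambda=\lambda'\}+O(N^{-2})$.

**Suboptimality.** The mean of $W_z$ is a constant plus $N^{-1}\sum_{i=N/4}^{3N/4-1}\varphi_i$. By (17), each coordinate with $z_j\ne\theta_j$ lowers it by at least $\eta/(4J)$ relative to $z=\theta$. So condition 1 of Lemma 5 holds with
$$\Delta_0=\frac{H\nu\eta}{8nNQ}\ge\frac H{CNQ^4}.$$

**Information.** For $N/4<i<3N/4$,
$$\Pr(W_z=i)=\frac{1-\varphi_i+\varphi_{i-1}}N\ge\frac1{2N}.$$
The two endpoints have probabilities $\frac14+(1-\varphi_{N/4})/N$ and $\frac14+\varphi_{3N/4-1}/N$.

Now replace $\theta_j$ by $*$. In each interior probability the indicator in (17) cancels, so the change is $O(J^{-1}N^{-3})$. At each endpoint the change is at most $(\mathbf 1\{z_j=\theta_j\}+O(N^{-2}))/(JN)$. Bounding the KL divergence by the $\chi^2$ divergence,
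$$\mathrm{KL}(P_{\theta^{(j)},z}\,\|\,P_{\theta,z})\le\frac C{(JN)^2}\big(\mathbf 1\{z_j=\theta_j\}+N^{-2}\big).$$
So condition 2 holds with $M=|\Lambda|$ and $\kappa=C/(JN)^2$.

**Choice of parameters.** Lemma 5 applies once $N^{3-3/c}\ge CK/J^2$. Take the smallest admissible $b$. Since $K\ge J^2$, it satisfies $N\le C(K/J^2)^{c/(3c-3)}$. Therefore
$$\mathrm{Reg}(K)\ge\frac{HK}{CN^{1+4/c}}\ge\frac{HK}C\Big(\frac K{J^2}\Big)^{-\frac{c+4}{3c-3}}.$$
Finally, $J\ge L/2$, and $(c+4)/(3c-3)$ tends to $1/3$ as $c\to\infty$. ∎

### B.4. Proofs of Theorem 2(a), Theorem 2(b) and the Lower Bound in Proposition 1

Split $\mathcal X$ into $J=N^m$ equal cubes, and each cube into four equal slabs labeled $(a,\sigma)\in[2]\times\{\pm1\}$. Shrink each slab about its center to $3/4$ of its volume. The slabs are then at distance at least $\varrho=c_m/N\le1/2$ from one another.

For $\alpha\le1/2$, let $p_\theta$ spread mass $(1+\alpha\sigma\mathbf 1\{a=\theta_j\})/(4J)$ uniformly over slab $(j,a,\sigma)$. For $z\in[2]^J$, let $A_z$ be the union of the slabs $(j,z_j,+1)$, and set $u_z=(\varrho-\operatorname{dist}(\cdot,A_z))^+$. Almost surely $u_z(X)=\varrho\mathbf 1_{A_z}(X)$, and
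$$p_\theta(A_z)=\frac14+\frac\alpha{4J}\,|\{j:z_j=\theta_j\}|.$$
Condition 1 of Lemma 5 holds with $\Delta_0=H\varrho\alpha/4$. In each case below, condition 2 follows from $\mathrm{KL}\le\chi^2$.

- **Theorem 2(a).** Use (3) with $\alpha=1/2$. Then $\kappa=C/J^2$. Take $N\asymp K^{1/(2m)}$.
- **Theorem 2(b).** Let $f$ be constant, $g=\frac14+u_z$ and $\alpha=1/2$. Then $\kappa=C\varrho^2/J^2$. Take $N\asymp K^{1/(2m+2)}$.
- **Proposition 1.** With $H=1$ and $X$ observed, $\kappa=2\alpha^2/J$. Take $\alpha=1/2$ and $N\asymp K^{1/m}$, or else $N=1$ and $\alpha=1/(4\sqrt K)$. ∎

### B.5. Proof of Theorem 2(c)

Let $k=m-1$ and write $x=(x_1,x')$. Under every law that we use, $X_1$ denotes the first coordinate and is uniform and independent of $X'$. For a 1-Lipschitz function $\phi:[0,1]^k\to[-\frac18,\frac18]$, set
$$u(x)=\tfrac12\min\{\max\{x_1+\phi(x'),\tfrac14\},\tfrac34\}.$$
This function is 1-Lipschitz. The law of $u(X)$ has a fixed uniform part and two atoms of masses $\frac14\mp\mathbb E\phi$. Its mean is $\frac14+\frac14\mathbb E\phi$.

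Fix a small $t>0$. In the first third of $[0,1]^k$ along one axis, place $2D$ points at mutual distance at least $t$, with $D\asymp t^{-k}$. Let $\kappa_0=C_m\sqrt{\log(1/t)/D}$. In the last third, place points $y_1,\dots,y_M$ at mutual distance at least $t\kappa_0$, with $M\asymp(t\kappa_0)^{-k}$.

By Hoeffding's inequality and a union bound, there are balanced sign vectors $\xi_1,\dots,\xi_M$ on the first set of points whose correlations $c_{z\theta}=\langle\xi_z,\xi_\theta\rangle/(2D)$ satisfy $|c_{z\theta}|\le\kappa_0$ for $z\ne\theta$.

Under $p_\theta$, the variable $X'$ equals $y_\theta$ with probability one half, and is otherwise uniform on $\{\xi_\theta=1\}$. Under $p_*$, it is uniform on the first set. Define $\phi_z=\frac t2\xi_z$ on the first set and $\phi_z(y_\theta)=-\frac t2c_{z\theta}\mathbf 1\{z\ne\theta\}$. This function is 1-Lipschitz on these points, so it extends to a 1-Lipschitz function with values in $[-\frac18,\frac18]$.

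We have $\mathbb E_*\phi_z=0$ and $\mathbb E_\theta\phi_z=\frac t4\mathbf 1\{z=\theta\}$. So Lemma 5 applies with $J=1$, $\Delta_0=t/16$ and $\kappa=Ct^2$, provided that
$$K\le c_m\,t^{-(m^2+3)/2}\log^{-k/2}(1/t).$$
For large $K$, the choice $t=K^{-2/(m^2+3)}/\log K$ satisfies this condition. ∎
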